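# Recovering a Random Bimatrix Game from Its Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Two bimatrix games are strategically equivalent when they have the same Nash equilibria. The matrix pencil algorithms that look for an equivalent game of low rank search only among positive affine transformations. This paper asks what that restriction loses. Consider an $m\times n$ game with i.i.d. log-concave payoffs, where $n$ is large and $(\ln n)^{14}\le m\le n$. We show that, with probability $1-\exp(-\Omega(m/\ln^6 n))$, every game with the same equilibria is a positive affine transformation of it. The lower bound on $m$ and the exponent are optimal up to powers of $\ln n$. For such a game, the pencil gives the least rank of all equivalent games. In the worst case, by contrast, deciding equivalence to a game of rank at most 1 is coNP-hard.

## 1 Introduction

The rank of a bimatrix game is the rank of the sum of its payoff matrices. A Nash equilibrium (NE) of a rank-1 game can be found in polynomial time [1]. It is therefore useful to replace a given game by one of lower rank that is *strategically equivalent*, meaning that it has the same set of NE.

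Heyman [2] adopts this definition and gives a fast test for equivalence to a rank-1 game through a *positive affine transformation* (PAT). Heyman and Gupta [3] minimize the rank over all PATs. As [2] points out, a particular game may admit other transformations that preserve its equilibria, and these are left aside.

We ask how often such transformations exist. They do exist on open sets of games, since the payoffs against a strictly dominated strategy can be changed at will. Genericity alone therefore cannot exclude them. We show that they are nevertheless very rare among large random games that are not extremely thin.

### 1.1 Prior Work

Earlier characterizations of PATs start from more information than the equilibria of one game. Moulin and Vial [4] show that two games inducing the same preferences over mixed strategies, against every opposing strategy, differ by a PAT. Morris and Ui [5] study games with the same best response correspondences. Closest to our question, Tewolde and Conitzer [6] prove that a transformation which acts entry by entry and preserves the equilibria of *every* game is a PAT. Our theorem concerns a single game and places no restriction on the transformation. Du [7] shows that deciding whether two games have the same NE is coNP-hard.

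Inverse game theory treats the payoffs consistent with observed play as a set, because they are usually underdetermined [8, 9]. Barman et al. [10] ask when observed mixed equilibria have an explanation of low rank.

For random games, McLennan and Berg [11] compute the growth rate of the expected number of NE, and Berg and Weigt [12] study typical NE by methods of statistical physics. Bárány, Vempala and Vetta [13] show that Gaussian and uniform games usually have an NE with supports of size at most two. We know of no earlier proof that the equilibria of a random game determine its payoffs.

### 1.2 Our Contribution

Suppose the payoffs are independent and log-concave with a common mean and variance, $n$ is large, and $(\ln n)^{14}\le m\le n$. Theorem 1 shows that, with high probability, the equilibria determine the game up to a PAT. The equilibria with supports of size about $\ln^3 n$ already suffice. Section 5 derives the consequences for rank reduction and contrasts them with the worst case.

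The proof has two parts. The probabilistic part shows that any two rows and two columns are played together in some sparse NE, even if a small set of other strategies is forbidden. The algebraic part recovers the payoffs from this property.

We borrow several standard tools: exponential tilting, the use of algebraically independent coordinates as in rigidity theory [14], the bound on an inverse matrix through distances between its rows [15], and Suen's inequality [16].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all ones vector, and $e_j$ for a standard basis vector. Row $i$ of $A$ is $A_{(i)}$. The submatrix on rows $S$ and columns $T$ is $A_{S,T}$, and $z_T$ is the restriction of a vector $z$ to $T$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$L=\ln n,\qquad k=\lceil L^3\rceil,\qquad K=k+2 .$$

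## 2 Preliminaries

A bimatrix game is a tuple $(m,n,A,B)$ with $A,B\in\mathbb R^{m\times n}$. Mixed strategies $p,q$ give the payoffs $p^{\mathsf T}Aq$ and $p^{\mathsf T}Bq$. They form an NE if each is supported on best responses to the other. Let $\Phi(A,B)$ be the set of NE, and let $\Phi_K(A,B)$ consist of those whose two supports both have size $K$.

**Definition 1.** The games $(m,n,A,B)$ and $(m,n,\tilde A,\tilde B)$ are *strategically equivalent* if $\Phi(A,B)=\Phi(\tilde A,\tilde B)$. The second is a *PAT* of the first if
$$\tilde A=\alpha_1A+\mathbf 1u^{\mathsf T},\qquad \tilde B=\alpha_2B+v\mathbf 1^{\mathsf T}\tag{1}$$
for some $u\in\mathbb R^n$, $v\in\mathbb R^m$ and $\alpha_1,\alpha_2>0$.

A PAT preserves best responses and hence equilibria. We need two published results from probability.

**Fact 1** ([17, Section 5]). Marginals of a log-concave density are log-concave. A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $C$ everywhere, and at least $c$ within distance $1/9$ of the origin. A real random variable $X$ with such a density satisfies $\Pr(|X|>t)\le e^{1-t}$.

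**Fact 2** (Suen's inequality [16, Theorem 3]). Let $X_\omega$ be indicator variables indexed by the vertices of a finite graph. Suppose that any two disjoint vertex sets with no edge between them index independent families. Put
$$\mu=\sum_\omega\mathbb EX_\omega,\qquad D=\sum_{\text{edges }\{\omega,\omega'\}}\mathbb E[X_\omega X_{\omega'}],\qquad \delta=\max_\omega\sum_{\omega'\sim\omega}\mathbb EX_{\omega'}.$$
Then all $X_\omega$ vanish with probability at most $\exp\big(-\min\{\mu^2/(8D),\ \mu/(6\delta),\ \mu/2\}\big)$.

## 3 Problem Formulation and Main Results

**Definition 2.** A game is *rigid* if every game strategically equivalent to it is a PAT of it.

**Assumption 1.** The game $(m,n,A,B)$ is random and satisfies:

1. Its $2mn$ payoffs are independent, and each has a log-concave density with mean 0 and variance 1.
2. $L^{14}\le m\le n$.

Standardizing i.i.d. payoffs is itself a PAT. Our results therefore cover i.i.d. payoffs with any log-concave density, such as the Gaussian, uniform and exponential densities.

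**Theorem 1.** There are absolute constants $c_0>0$ and $n_0$ such that, if $n\ge n_0$ and Assumption 1 holds, then with probability at least $1-\exp(-c_0m/L^6)$:

1. Every game with $\Phi(\tilde A,\tilde B)\supseteq\Phi_K(A,B)$ has the form (1) with $\alpha_1,\alpha_2\ge0$.
2. The game $(m,n,A,B)$ is rigid.

The next result shows that only the powers of $L$ can be improved.

**Proposition 2.** If $m,n\ge2$ and the payoffs are i.i.d. with a density, then the game is rigid with probability at most $(1-2^{1-m})^{\lfloor n/2\rfloor}$. Thus rigidity fails with probability at least $2^{1-m}$, and with probability tending to 1 if $n2^{-m}\to\infty$.

*Proof.* Form $\lfloor n/2\rfloor$ disjoint pairs of columns of $B$. Independently in each pair, one column strictly dominates the other with probability $2^{1-m}$. If column $j$ is strictly dominated, then replacing $A$ by $A+e_1e_j^{\mathsf T}$ preserves the NE. This change is almost surely not a PAT: any other column of $A$ is nonconstant, which forces $\alpha_1=1$, and $e_1e_j^{\mathsf T}$ is not of the form $\mathbf 1u^{\mathsf T}$. ∎

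## 4 Proof of the Main Result

Subsection 4.1 reduces Theorem 1 to a property of equilibrium supports. The other subsections establish that property.

### 4.1 Recovering the Payoffs via the Extension Property

Call a game *generic* if its payoffs are algebraically independent over $\mathbb Q$. Under Assumption 1 this holds almost surely.

**Definition 3.** A *request* consists of disjoint sets $I,I^-\subseteq[m]$ and disjoint sets $J,J^-\subseteq[n]$ with $|I|=|J|=2$ and $|I^-|,|J^-|\le K^2$. An NE in $\Phi_K(A,B)$ with supports $S,T$ *meets* the request if
$$I\subseteq S\subseteq[m]\setminus I^-,\qquad J\subseteq T\subseteq[n]\setminus J^- .$$
A game has the *extension property* if every request is met.

**Theorem 3.** A generic game with $m,n\ge3$ and the extension property satisfies both conclusions of Theorem 1.

*Proof.* Fix two rows $I=\{i,i'\}$ and put $d=d_{ii'}=(A_{(i)}-A_{(i')})^{\mathsf T}$. Let $V\subseteq\mathbb R^n$ be spanned by the vectors $q$ for which $(p,q)\in\Phi_K(A,B)$ and $p_i,p_{i'}>0$. We first show that $V^\perp\subseteq\mathbb Rd$.

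If such an NE has supports $S,T$, then $A_{S,T}$ is invertible and $A_{S,T}q_T$ is a constant vector. Hence $q_T$ is a nonzero multiple of $A_{S,T}^{-1}\mathbf 1$. Choose a basis of $V$ among these vectors $q$, and let $Z$ be the union of the corresponding blocks $S\times T$. Then $V$, and therefore $V^\perp$, has a basis with coordinates in the field $\mathbb Q(a_{st}:(s,t)\in Z)$. Let $z$ belong to such a basis of $V^\perp$.

Since $|Z|\le nK^2$, some column $t$ contains at most $K^2$ cells of $Z$. For any column $j\ne t$, consider the request formed by $I$ and
$$I^-=\{s\notin I:(s,t)\in Z\},\qquad J=\{t,j\},\qquad J^-=\emptyset .$$
Take an NE that meets it, with supports $S,T$, and put $M=A_{S,T}$. As $z\in V^\perp$,
$$z_T^{\mathsf T}M^{-1}\mathbf 1=0.\tag{2}$$
By genericity, (2) is an identity of rational functions in the payoffs. If $s\in S\setminus I$, then $(s,t)\notin Z$, so $z$ does not involve $a_{st}$. Differentiating (2) with respect to $a_{st}$ gives
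$$\big(z_T^{\mathsf T}M^{-1}e_s\big)\big(e_t^{\mathsf T}M^{-1}\mathbf 1\big)=0 .$$
The second factor is nonzero because column $t$ is played. Thus the row vector $z_T^{\mathsf T}M^{-1}$ is supported on $I$, and its entries sum to zero by (2). It follows that $z_T$ is a multiple of $d_T$, so $z_j=(z_t/d_t)d_j$. Since $j$ was arbitrary, $z\in\mathbb Rd$.

Now suppose $\Phi(\tilde A,\tilde B)\supseteq\Phi_K(A,B)$. Rows $i$ and $i'$ of $\tilde A$ tie against all the vectors spanning $V$. Hence $(\tilde A_{(i)}-\tilde A_{(i')})^{\mathsf T}=\beta_{ii'}d_{ii'}$ for some scalar $\beta_{ii'}$. For distinct $i,i'\ne1$ this gives
$$\beta_{ii'}(d_{i1}-d_{i'1})=\beta_{i1}d_{i1}-\beta_{i'1}d_{i'1}.$$
The vectors $d_{i1},d_{i'1}$ are linearly independent, so all $\beta_{i1}$ have a common value $\alpha_1$. Therefore $\tilde A-\alpha_1A$ has identical rows. Some NE in $\Phi_K(A,B)$ leaves a row unused. By genericity that row pays strictly less than the rows played, so $\alpha_1\ge0$. The same argument applies to $B^{\mathsf T}$, which proves the first conclusion.

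Finally, suppose the games are strategically equivalent and $\alpha_1=0$. Then the uniform strategy of player 1 and a pure best response to it form an NE of $(\tilde A,\tilde B)$, hence of $(A,B)$. This makes a column of $A$ constant, contrary to genericity. So $\alpha_1>0$, and likewise $\alpha_2>0$. ∎

### 4.2 Candidate Equilibria

For the rest of Section 4 and in Appendix A, Assumption 1 holds and $n$ exceeds a suitable absolute constant. Fix a request, and write $J=\{j,j'\}$. Condition on the blocks $A_{I,J}$ and $B_{I,J}$, and suppose their entries are at most $n$ in absolute value. All estimates below are uniform in these entries.

Put $\eta=n^{-12}$ and $\zeta=n^{-3}$. For $r\in\{m,n\}$, define $\lambda_r>0$ and $\varphi_r$ by
$$\varphi_r=e^{-\lambda_r^2/2}=\lambda_r k/r.\tag{3}$$
Since $L^{14}\le r\le n$, we have
$$\lambda_n\ge\lambda_m\to\infty,\qquad \lambda_r\le\sqrt{2L},\qquad 1/n\le\varphi_r\le2r^{-3/4}.\tag{4}$$
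We argue for the rows of $A$, writing $\lambda=\lambda_m$ and $\varphi=\varphi_m$. The same arguments apply to the columns of $B$, with $n$ in place of $m$. Lemmas 4, 5 and 6 are proved in Appendix A.

**Lemma 4.** There is a finite set $\mathcal N$ of unit vectors in $\mathbb R^k$, with all coordinates in $[1/(2\sqrt k),\,2/\sqrt k]$, such that:

1. $|\mathcal N|\ge(\eta/2)(13\eta)^{-k}$.
2. For every $y_0\in\mathbb R^k$ and $0\le\sigma\le k$, the average of $\max\{\|y-y_0\|,\eta\}^{-\sigma}$ over $y\in\mathcal N$ is at most $C^k$.

**Lemma 5.** Let $a$ have independent log-concave coordinates of mean 0 and variance 1. Let $y,y'$ be unit vectors with coordinates in $[0,2/\sqrt k]$. Put $\xi=a^{\mathsf T}y$, $\xi'=a^{\mathsf T}y'$, $\rho=y^{\mathsf T}y'$ and $W=[\lambda-1/n,\lambda+1/n]$.

1. The density of $\xi$ lies between $c\varphi$ and $C\varphi$ on $W$, and $\Pr(\xi>\lambda-1/n)\le C\varphi/\lambda$.
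2. For every unit vector $w\perp y$, the density of $(\xi,a^{\mathsf T}w)$ is at most $C\varphi$ on $W\times\mathbb R$.
3. $\Pr(\min\{\xi,\xi'\}>\lambda-1/n)\le C\varphi^{2/(1+\rho)}$. If $y\neq y'$, the density of $(\xi,\xi')$ is at most $C\varphi^{2/(1+\rho)}/\|y-y'\|$ on $W\times W$.

A *candidate* is a pair $\omega=(x,y)\in\mathbb R^m\times\mathbb R^n$ of the following kind. The supports of $x$ and $y$ are $k$-element sets $S_0\subseteq[m]\setminus(I\cup I^-)$ and $T_0\subseteq[n]\setminus(J\cup J^-)$. The restrictions $x_{S_0}$ and $y_{T_0}$ lie in $\mathcal N$. Put
$$S=S_0\cup I,\qquad T=T_0\cup J,\qquad \hat y=y+\zeta(e_j+e_{j'}).$$

We ask that the rows in $S$ nearly tie against $\hat y$ and that the others fall short. For $s\in[m]$, define an event $R_s$ as follows:

- If $s\in S$, it says that $|A_{(s)}\hat y-\lambda|\le\eta$ and $|a_{st}|\le n$ for all $t\in T$.
- If $s\notin S$, it says that $A_{(s)}y\le\lambda-1/n$.

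These events are independent. For $s\in S$, fix $a_{sj},a_{sj'}\in[-n,n]$. The first condition in $R_s$ then confines $A_{(s)}y$ to an interval of length $2\eta$ inside $W$. The second condition fails with probability at most $Ke^{1-n}$, which is negligible compared with $\eta\varphi$. Lemma 5 and (3) therefore give
$$c\eta\varphi\le\Pr(R_s)\le C\eta\varphi\quad(s\in S),\qquad \Pr(R_s)\ge1-Ck/m\quad(s\notin S).\tag{5}$$

**Lemma 6.** Conditional on $\bigcap_sR_s$, with probability at least $1/2$ the matrix $A_{S,T}$ is invertible and $\|A_{S,T}^{-1}\|\le n^7$.

Let $E^A_\omega$ be the event that all $R_s$ hold and $\|A_{S,T}^{-1}\|\le n^7$. Define $E^B_\omega$ in the same way from $x$ and the columns of $B$. Put $E_\omega=E^A_\omega\cap E^B_\omega$.

**Lemma 7.** If some $E_\omega$ holds and all payoffs are at most $n$ in absolute value, then the request is met.

*Proof.* Let $y^*$ vanish outside $T$, with $y^*_T=\lambda A_{S,T}^{-1}\mathbf 1$. Then $\|y^*-\hat y\|\le n^7\sqrt K\eta\le n^{-4}$. The coordinates of $\hat y_T$ are at least $n^{-3}$, so $y^*_T$ is positive. Each row in $S$ pays exactly $\lambda$ against $y^*$. For $s\notin S$,
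$$A_{(s)}y^*\le\lambda-n^{-1}+2n^{-2}+\sqrt K\,n^{-3}<\lambda .$$
Construct $x^*$ in the same way. Scaling $x^*$ and $y^*$ to probability vectors gives an NE with supports $S,T$. ∎

### 4.3 Correlations Between Candidates

Let $\omega,\omega'$ be candidates, and mark the objects of $\omega'$ with a prime. Put $\sigma=|S_0\cap S_0'|$, $\tau=|T_0\cap T_0'|$ and
$$\Gamma_A=\prod_{s=1}^m\frac{\Pr(R_s\cap R'_s)}{\Pr(R_s)\Pr(R'_s)} .$$
Define $\Gamma_B$ likewise. By Lemma 6 and the independence of $A$ and $B$,
$$\Pr(E_\omega\cap E_{\omega'})\le16\,\Gamma_A\Gamma_B\Pr(E_\omega)\Pr(E_{\omega'}).\tag{6}$$

**Lemma 8.** Let $\theta=\|y-y'\|$. Then:

1. $\Gamma_A\le C^k(\varphi\max\{\theta,\eta\})^{-\sigma}$.
2. If $\tau\le k/32$, then $\Gamma_A\le(Cn^{8\tau/k})^{\sigma+2}$.

*Proof.* Let $\rho=y^{\mathsf T}y'\in[0,1]$, and note that $2/(1+\rho)\ge\max\{1,2-2\rho\}$. There are three kinds of rows.

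**Rows in exactly one of $S,S'$.** By (5), each contributes a factor of at most $1+Ck/m$. There are at most $2k$ of them, so their product is at most 2.

**Rows in neither set.** The covariance of two events equals that of their complements, so it is at most the probability that both fail. By (5) and Lemma 5(3), each factor is at most $1+C\min\{k/m,\varphi^{2-2\rho}\}$. Their product is at most
$$\exp\big(C\min\{k,\ m\varphi^{2-2\rho}\}\big).\tag{7}$$

**Rows in both sets.** There are $\sigma+2$ of these. Given $a_{sj},a_{sj'}$, the event $R_s\cap R_s'$ confines $(A_{(s)}y,A_{(s)}y')$ to a square of side $2\eta$ in $W\times W$. The factor is also at most $1/\Pr(R_s)$. By (5) and Lemma 5(3), it is at most
$$C\min\big\{(\eta\varphi)^{-1},\ \varphi^{2/(1+\rho)-2}/\theta\big\}.\tag{8}$$

In general, (7) is at most $e^{Ck}$ and (8) is at most $C/(\varphi\max\{\theta,\eta\})$. The two rows of $I$ contribute at most $Cn^{26}\le e^k$. This proves the first claim.

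If $\tau\le k/32$, then $\rho\le4\tau/k\le1/8$ and $\theta\ge1$. By (4) we have $m\varphi^{7/4}\le1$, so (7) is at most $C$. Also, (8) is at most $C\varphi^{-2\rho}\le Cn^{8\tau/k}$. This proves the second claim. ∎

**Lemma 9.** The average of $\mathbf 1_{\{\sigma+\tau\ge1\}}\Gamma_A\Gamma_B$ over all ordered pairs of candidates is at most $Ck^2/m$.

*Proof.* At least $m/2$ rows and $n/2$ columns are available to candidates. The fraction of pairs with given overlaps $(\sigma,\tau)$ is therefore at most
$$\binom k\sigma\Big(\frac{2k}m\Big)^\sigma\binom k\tau\Big(\frac{2k}n\Big)^\tau.\tag{9}$$

**Case $\max\{\sigma,\tau\}>k/32$.** Fix the four supports. Then $\Gamma_A$ depends only on the entries of $y,y'$, and $\Gamma_B$ only on those of $x,x'$. Since $\|y-y'\|\ge\|y_{T'_0}-y'_{T_0'}\|$, Lemmas 8(1) and 4(2) bound the average of $\Gamma_A\Gamma_B$ by $C^k\varphi_m^{-\sigma}\varphi_n^{-\tau}$. Multiply by (9) and use (3). The contribution of $(\sigma,\tau)$ is at most
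$$C^k\lambda_m^{-\sigma}\lambda_n^{-\tau}\le\big(C\lambda_m^{-1/32}\big)^k\le e^{-k},$$
because $\lambda_m\to\infty$. This case contributes at most $(k+1)^2e^{-k}\le1/m$ in total.

**Case $\sigma,\tau\le k/32$.** Since $n^{16/k}\le2$, Lemma 8(2) gives $\Gamma_A\Gamma_B\le C^{\sigma+\tau+1}n^{16\sigma\tau/k}$. By (9), the contribution of $(\sigma,\tau)$ is at most
$$C\Big(\frac{Ck^2}m\Big)^\sigma h_\sigma^{\,\tau},\qquad\text{where } h_\sigma=\frac{Ck^2n^{16\sigma/k}}n .$$
The terms with $\tau=0$ and $\sigma\ge1$ sum to $O(k^2/m)$. For the others, $h_\sigma\le Ck^2/\sqrt n\le1/2$, so
$$\sum_{\tau\ge1}h_\sigma^{\,\tau}\le2h_\sigma\le Ck^22^\sigma/n.$$
Summing over $\sigma\ge0$ shows that they contribute $O(k^2/n)$. ∎

### 4.4 Establishing the Extension Property

*Proof of Theorem 1.* Let $\pi=\min_\omega\Pr(E_\omega)$. For each candidate, toss an independent coin with success probability $\pi/\Pr(E_\omega)$. Let $X_\omega$ indicate that the coin succeeds and $E_\omega$ holds, so that $\mathbb EX_\omega=\pi$.

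Join two distinct candidates when $\sigma+\tau\ge1$. To check the hypothesis of Fact 2, group the payoffs as follows:

- A row $s\notin I$ receives row $s$ of $B$ and the entries $a_{sj},a_{sj'}$.
- A column $t\notin J$ receives column $t$ of $A$ and the entries $b_{it}$ with $i\in I$.

These groups are disjoint. As $A_{I,J}$ and $B_{I,J}$ are fixed, $X_\omega$ depends only on its coin and on the groups of $S_0$ and $T_0$. So the hypothesis holds.

By (5) and Lemma 6, $\Pr(E^A_\omega)\ge\frac12(c\eta\varphi)^{k+2}e^{-Ck}$ for every $\omega$. There are at least $(m/(2k))^k|\mathcal N|$ choices of $x$. By Lemma 4(1) and (3), the product of these two bounds is at least
$$\eta^3\varphi^2(c\lambda_m)^k\ge e^k.$$
The corresponding product for $E^B_\omega$ and $y$ obeys the same bound. Hence $\mu\ge e^{2k}\ge m$.

A candidate is adjacent to at most a fraction $4k^2/m$ of all candidates, so $\delta\le4k^2\mu/m$. For distinct candidates, (6) gives $\mathbb E[X_\omega X_{\omega'}]\le16\pi^2\Gamma_A\Gamma_B$. Thus $D\le C\mu^2k^2/m$ by Lemma 9. By Fact 2, the probability that no $E_\omega$ holds is at most $\exp(-cm/k^2)$.

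We now remove the conditioning and apply Lemma 7. There are at most $n^4(n+1)^{2K^2}\le e^{CL^7}$ requests. Some payoff exceeds $n$ in absolute value with probability at most $2n^2e^{1-n}$. So the extension property fails with probability at most
$$2n^2e^{1-n}+\exp\big(CL^7-cm/k^2\big)\le\exp(-c_0m/L^6),$$
where we used $m\ge L^{14}$. Theorem 3 completes the proof. ∎

## 5 Algorithms for Strategically Equivalent Games

For an $m\times n$ matrix $H$, let $\bar H$ be the $(m-1)\times(n-1)$ matrix with entries $h_{ij}-h_{i1}-h_{1j}+h_{11}$ for $i,j\ge2$. Apart from a zero row and column, $\bar A+\gamma\bar B$ is the pencil of [2]. It is known to give the least rank over PATs [3]. Theorem 1 extends this to all equivalent games.

**Corollary 10.** Under the hypotheses of Theorem 1, with probability at least $1-\exp(-c_0m/L^6)$:

1. A fixed test using $O(mn)$ arithmetic operations correctly decides, for every game $(m,n,\tilde A,\tilde B)$, whether it is strategically equivalent to $(m,n,A,B)$.
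2. The least rank of a game strategically equivalent to $(m,n,A,B)$ is $\min_{\gamma>0}\operatorname{rank}(\bar A+\gamma\bar B)$.
3. This rank is $m-1$ if $m<n$. If $m=n$, it is $n-2$ when $\det(\bar A+\gamma\bar B)$ has a positive root, and $n-1$ otherwise.

*Proof.* Suppose the game is rigid. For the test, subtract the first row from every row in each of $A$ and $\tilde A$, and check that the results are positive multiples of each other. Do the same with the columns of $B$ and $\tilde B$.

The map $H\mapsto\bar H$ does not increase rank, and it annihilates $\mathbf 1u^{\mathsf T}+v\mathbf 1^{\mathsf T}$. So the game (1) has rank at least $\operatorname{rank}(\alpha_1\bar A+\alpha_2\bar B)$. Equality holds when $u,v$ are chosen to clear the first row and column of $\tilde A+\tilde B$. This proves the second claim.

The pair $(\bar A,\bar B)$ has a density. By a dimension count, the line $\{\bar A+\gamma\bar B:\gamma\in\mathbb R\}$ almost surely misses any fixed variety of codimension at least 2. If $m<n$, the matrices of rank at most $m-2$ have codimension $n-m+1\ge2$. If $m=n$, those of rank at most $n-3$ have codimension 4. The third claim follows. ∎

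In the worst case, the least rank cannot be computed efficiently unless P = NP.

**Theorem 11.** It is NP-hard to distinguish integer $n\times n$ games that are strategically equivalent to a zero-sum game from those whose equivalent games all have rank at least $n/4$. In particular, deciding strategic equivalence to a game of rank at most 1 is coNP-hard.

*Proof.* Given a CNF formula, Conitzer and Sandholm [18, Theorem 1] construct in polynomial time an integer game whose strategies, for each player, are the literals, the variables, the clauses and one further strategy $f$. Its NE are exactly $(f,f)$ and the pairs $(p,p)$ with $p$ uniform on the literals of a satisfying assignment.

Start with a formula having $\nu\ge1$ variables and $\kappa$ clauses. Add $r=3\nu+\kappa+2$ new variables, and one clause containing all $2r$ new literals. The resulting game has size $n=4r$. If the formula is unsatisfiable, the only NE is $(f,f)$. This is also the only NE of the zero-sum game with matrix $e_f\mathbf 1^{\mathsf T}-\mathbf 1e_f^{\mathsf T}$.

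Otherwise, fix a satisfying assignment of the old variables and one of its literals $\ell$. Every assignment of the new variables then gives an NE. Let $(\tilde A,\tilde B)$ be strategically equivalent, and put $g_u=e_u-e_{\neg u}$ for the two literals $u,\neg u$ of each new variable.

Let $u\ne u'$ be new variables. Rows $u$ and $\ell$ tie whenever $u$ is true, for either value of $u'$. Hence $(e_u-e_\ell)^{\mathsf T}\tilde Ag_{u'}=0$. The same holds for $\neg u$, so $g_u^{\mathsf T}\tilde Ag_{u'}=0$. Likewise $g_u^{\mathsf T}\tilde Bg_{u'}=0$.

Next, let $(p,p)$ and $(p',p')$ be NE that differ only in the value of $u$. Then $p-p'$ is a multiple of $g_u$, and
$$(p-p')^{\mathsf T}(\tilde A+\tilde B)(p-p')=(p-p')^{\mathsf T}\tilde Ap+(p'-p)^{\mathsf T}\tilde Ap'+p^{\mathsf T}\tilde B(p-p')+p'^{\mathsf T}\tilde B(p'-p).$$
All four terms are nonnegative. If they all vanished, $(p,p')$ would be an NE, which it is not. Thus the $r\times r$ matrix with entries $g_u^{\mathsf T}(\tilde A+\tilde B)g_{u'}$ is diagonal with positive diagonal, and $\operatorname{rank}(\tilde A+\tilde B)\ge r=n/4$. ∎

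## 6 Conclusion

For large games satisfying Assumption 1, strategic equivalence coincides with equivalence by a PAT with high probability. On such a game, no transformation that keeps the equilibrium set can lower the rank further than the matrix pencil does.

Our constant $n_0$ is very large, so Theorem 1 says nothing about small games. We leave open whether $m\ge C\ln n$ suffices for rigidity, and how accurately the equilibria must be known to recover the payoffs approximately.

## Appendix A: Proofs of Auxiliary Lemmas

*Proof of Lemma 4.* Let $\mathcal N$ be a maximal $\eta$-separated set of unit vectors with coordinates in $[1/(2\sqrt k),2/\sqrt k]$. Every $w$ in the cube $[1/\sqrt k,2/\sqrt k]^k$ has norm in $[1,2]$, and $w/\|w\|$ is within $\eta$ of $\mathcal N$. Rounding $\|w\|$ to a multiple of $\eta$ shows that $(2/\eta)|\mathcal N|$ balls of radius $3\eta$ cover the cube. The unit ball has volume at most $(2\pi e/k)^{k/2}$, and $3\sqrt{2\pi e}<13$. Comparing volumes proves the first claim.

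A ball of radius $b\ge\eta$ contains at most $(3b/\eta)^k$ points of $\mathcal N$, again by volume. This is a fraction at most $(2/\eta)(39b)^k$ of $\mathcal N$. So the points with $\max\{\|y-y_0\|,\eta\}\in[b/2,b]$ contribute at most $(2/\eta)78^k$ to the average for $\sigma=k$. The interval $[\eta,1]$ is covered by $O(L)$ such ranges, and the remaining points contribute at most 1. The total is at most $C^k$. For smaller $\sigma$, use $b^{-\sigma}\le1+b^{-k}$. ∎

*Proof of Lemma 5.* Let $\psi_t(h)=\ln\mathbb Ee^{ha_t}$. The tail bound in Fact 1 gives $|\psi_t'''|\le C$ on $[-1/2,1/2]$. Let $P$ be a subspace of dimension 1 or 2. Let $v\in P$ satisfy $\|v\|\le2\lambda$ and $\max_t|v_t|\le4\lambda/\sqrt k$. Since $\lambda^3/\sqrt k=O(1)$, Taylor's theorem gives
$$\ln\mathbb Ee^{v^{\mathsf T}a}=\|v\|^2/2+O(1).$$

Reweight the law of $a$ by $e^{v^{\mathsf T}a}$ and normalize. The coordinates remain independent and log-concave, with means $v_t+O(v_t^2)$ and variances $1+O(|v_t|)$. The projection onto $P$ then has mean within $O(\lambda^2/\sqrt k)=o(1)$ of $v$, and covariance within $o(1)$ of the identity. By Fact 1, its density $\tilde g$ is at most $C$ everywhere, and at least $c$ within distance $1/20$ of $v$. Under the original law, the projection has density $g(z)=\mathbb E[e^{v^{\mathsf T}a}]\,e^{-v^{\mathsf T}z}\,\tilde g(z)$. Therefore
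$$g(z)\le C\exp\big(\|v\|^2/2-v^{\mathsf T}z\big)\qquad(z\in P),\tag{10}$$
and the reverse inequality holds with $c$ in place of $C$ when $\|z-v\|\le1/20$.

For the first claim, take $P=\mathbb Ry$ and $v=\lambda y$, and integrate (10) to bound the tail. For the second, take $P=\operatorname{span}\{y,w\}$ and the same $v$.

For the third, take $P=\operatorname{span}\{y,y'\}$ and $v=\lambda(y+y')/(1+\rho)$. Then $\|v\|^2/2=\lambda^2/(1+\rho)$. Whenever $\xi,\xi'\ge\lambda-1/n$, we have $v^{\mathsf T}a\ge2\lambda^2/(1+\rho)-1$. Markov's inequality for $e^{v^{\mathsf T}a}$ gives the probability bound. The density bound follows from (10), since the map $z\mapsto(y^{\mathsf T}z,y'^{\mathsf T}z)$ on $P$ has Jacobian $\sqrt{1-\rho^2}\ge\|y-y'\|/\sqrt2$. ∎

*Proof of Lemma 6.* Condition on $\bigcap_sR_s$. The rows of $M=A_{S,T}$ remain independent, and their entries are at most $n$ in absolute value. Regard $y$ and $\hat y$ as vectors in $\mathbb R^T$. Let $U$ be the subspace with orthonormal basis $e_j,e_{j'},y$, and write $w^\perp$ for the component of $w$ orthogonal to $U$.

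We first control $M$ on $U$. For $s\in S_0$, the probability of $R_s$ given $(a_{sj},a_{sj'})$ is at most $C\eta\varphi$. By (5), conditioning on $R_s$ multiplies the density of this point by at most $C$. By Fact 1, the point lies within $n^{-1/2}$ of any fixed line with probability $O(n^{-1/2})$. Hence, with probability $1-o(1)$, three fixed rows of $S_0$ give a triangle whose base and height are at least $n^{-1/2}$. If $N$ is the $3\times K$ submatrix of $M$ on these rows, then
$$\big|\det[Ne_j,Ne_{j'},Ny]\big|=\big|\det[Ne_j,Ne_{j'},N\hat y]\big|\ge\lambda/n-6n^2\eta\ge1/n .$$
The first matrix has norm at most $3n$, so its least singular value is at least $1/(9n^3)$. A unit vector $w$ with $Nw=0$ therefore satisfies
$$1-\|w^\perp\|\le\|w-w^\perp\|\le9n^3\|Nw^\perp\|\le9n^4\sqrt{3K}\,\|w^\perp\| ,$$
which gives $\|w^\perp\|\ge n^{-5}$.

For each $s\in S$, choose a unit vector $w_s$ orthogonal to the other rows of $M$, as a measurable function of those rows. Apply the preceding paragraph to two disjoint triples in $S_0$. Every $s$ lies outside one of the triples. So with probability $1-o(1)$ we have $\|w_s^\perp\|\ge n^{-5}$ for all $s$.

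Now fix $s$ and the other rows, and suppose $\|w_s^\perp\|\ge n^{-5}$. The unit vector $w=w_s^\perp/\|w_s^\perp\|$ is supported on $T_0$ and orthogonal to $y$. Given $a_{sj},a_{sj'}$, the event $R_s$ and the inequality $|M_{(s)}w_s|\le n^{-6}$ confine $(M_{(s)}y,M_{(s)}w)$ to a subset of $W\times\mathbb R$ of area at most $4\eta/n$. By Lemma 5(2) and (5), that inequality has probability $O(1/n)$ conditional on $R_s$.

A union bound over the $K$ rows shows that, with probability $1-o(1)$, we have $|M_{(s)}w_s|>n^{-6}$ for every $s$. The vectors $w_s/(M_{(s)}w_s)$ are then the columns of $M^{-1}$, and $\|M^{-1}\|\le\sqrt K\,n^6\le n^7$. ∎
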